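# The CRPS of calibrated forecasts given an extreme observation: all limit laws, and what they can rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean scores carry little information about tails. Taillardat, Fougères, Naveau and de Fondeville (2023) therefore proposed to examine the distribution of the Continuous Ranked Probability Score (CRPS) when the observation exceeds a high threshold, and derived a generalized Pareto limit for a fixed predictive distribution. Their index, however, is computed from forecasts that change from one occasion to the next, and its ranking properties were left as conjectures.

We determine all limit laws of the CRPS for calibrated random forecasts, and give necessary and sufficient conditions for the original limit to persist. For heavy tails with index $\gamma\le1$, climatology has the stochastically largest limit among calibrated forecasts, with a sharp margin given by a tail dependence coefficient. This fails for $1<\gamma<2$. Comparisons between two informed forecasts are in general unreliable: a continuous index of the limit law that never penalizes additional information must be constant.

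## 1. Introduction

A forecasting system is often judged on the few occasions when something exceptional happens. It is therefore useful to know what the scores recorded on these occasions reveal. Let $Y$ be an observation with cumulative distribution function (cdf) $G$, and let $F$ be a predictive cdf, which is random because it depends on the forecaster's information. Following Gneiting et al. (2007), we compare forecasts that are calibrated. A standard measure of their accuracy is

$$\mathrm{CRPS}(F,y)=\int_{-\infty}^{\infty}\big(F(z)-\mathbf 1\{y\le z\}\big)^2dz .$$

If $F$ has a finite mean and $X,X'$ are independent draws from it, this equals $\mathbb E_F|X-y|-\frac12\mathbb E_F|X-X'|$. Hence

$$\mathrm{CRPS}(F,y)+c_F=y+2\pi_F(y),\qquad c_F=\mathbb E_F\max(X,X'),\quad \pi_F(y)=\mathbb E_F(X-y)_+ . \tag{1}$$

Taillardat et al. (2023) showed that the mean CRPS, even with the weights of Gneiting and Ranjan (2011), does not separate tail regimes. They then treated the score as a random variable. Their main limit theorem concerns $G$ in the domain of attraction of the generalized Pareto (GP) cdf $H_\gamma$, with $\gamma<1$ and auxiliary function $b$. It states that

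$$\mathbb P\left(\frac{\mathrm{CRPS}(F,Y)+c_F-u}{b(u)}\le x\;\Big|\;Y>u\right)\longrightarrow H_\gamma(x) \tag{2}$$

as $u$ tends to the upper endpoint of $G$. Here $F$ is not random: either $F=G$, or the state of the system is held fixed. When $\gamma>0$, the constant $c_F$ can be dropped.

Their index is built on the Cramér–von Mises distance between the GP law and the scores pooled over all exceedances. They assumed that this distance is larger for any calibrated forecast than for climatology. They also conjectured that it grows as the tail behaviour of a calibrated forecast approaches that of the ideal one.

The negative result on mean scores has since been extended to general proper scoring rules by Brehmer and Strokorb (2019), and to classes of rules by Allen et al. (2025), who introduced tail calibration. Other scores for tails were proposed by Olafsdottir et al. (2024) and Bladt and Øhlenschlæger (2026). To our knowledge, (2) has not been extended to random forecasts, and the two ranking questions have remained open. The forecaster's dilemma of Lerch et al. (2017) does not settle them, since it concerns mean scores and the gain from issuing miscalibrated forecasts.

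We extend (2) to all calibrated forecasts and answer both questions. Section 2 describes every possible limit and characterizes the forecasts for which (2) holds. Section 3 proves a sharp comparison with climatology, disproves the conjecture, and shows that no other continuous index can restore it. Section 4 discusses the scope of these results. Proofs are given in the appendices.

## 2. Limit laws of the random CRPS

### 2.1. Tail modelling and calibration

Throughout, $G$ is continuous with upper endpoint $x_G$, and $\overline G=1-G$. We assume that, for some positive Borel function $b$,

$$\overline G\{u+xb(u)\}/\overline G(u)\longrightarrow 1-H_\gamma(x)=(1+\gamma x)_+^{-1/\gamma},\qquad x\ge0,\quad u\uparrow x_G .$$

Let $U(t)=G^{\leftarrow}(1-1/t)$ be the return level, and put $a(t)=b(U(t))$. Let $h_\gamma(x)=(x^\gamma-1)/\gamma$, with $h_0=\log$. The letter $W$ denotes a standard Pareto variable, so that $\mathbb P(W>w)=1/w$ for $w\ge1$ and $h_\gamma(W)$ has cdf $H_\gamma$.

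We use the following classical facts (de Haan and Ferreira, 2006, Chapter 1 and Appendix B). As $t\to\infty$, locally uniformly in $x>0$,

$$\frac{U(tx)-U(t)}{a(t)}\to h_\gamma(x),\qquad \frac{a(tx)}{a(t)}\to x^\gamma . \tag{3}$$

If $\gamma<1$, then $\mathbb E(Y-u)_+\sim b(u)\overline G(u)/(1-\gamma)$. If $\gamma>0$, then $b(u)\sim\gamma u$, and $U$ and $\overline G$ are regularly varying with indices $\gamma$ and $-1/\gamma$.

A forecast is *calibrated* if it is the conditional law of $Y$ given some random element $\Delta$. This is the usual auto-calibration. Two calibrated forecasts $F_1,F_2$ are *nested*, with $F_2$ the better informed, if $\Delta_1$ is a function of $\Delta_2$. The least informed forecast is the *climatological* one, $G$, and the best informed is the *perfect* one, the point mass $\delta_Y$.

We study two normalized scores $Z_u$. Each comes with a ratio $R$ that does not involve the threshold, and with a function $g$.

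**Centred case.** Assume $\gamma<1$ and $\mathbb E|Y|<\infty$. Put

$$Z_u=\frac{\mathrm{CRPS}(F,Y)+c_F-u}{b(u)},\qquad R=\frac{2\pi_F(Y)}{b(Y)},\qquad g=h_\gamma .$$

**Raw case.** Assume $0<\gamma<2$ and $G(-u)=o(\overline G(u))$, which holds for instance if $Y\ge0$. For $u>0$ and $Y>0$, put

$$Z_u=\frac{\mathrm{CRPS}(F,Y)}{u},\qquad R=\frac{\mathrm{CRPS}(F,Y)}{Y},\qquad g=0 .$$

The centred score is the one in (2), while the raw score is the one that enters the index. They behave differently because $c_F$ is now random. For $\gamma>2$, the CRPS of climatology is infinite.

### 2.2. The possible limits

Let $\mu$ be a probability law on $[0,\infty)$ with bounded support, and let $\mu^\gamma$ be its image under $x\mapsto x^\gamma$ when $\gamma>0$. For $x>0$, define

$$\theta(\mu,x)=\begin{cases}\displaystyle 2\int_{(x,\infty)}h_\gamma(z/x)\,\mu(dz)&\text{in the centred case,}\\[2mm] x^{-\gamma}\,\mathrm{CRPS}(\mu^\gamma,x^\gamma)&\text{in the raw case.}\end{cases}$$

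This quantity is unchanged when $\mu$ and $x$ are rescaled by the same factor. One may think of $\mu$ as a forecast of the return period of the observation. For $\mu\ne\delta_0$, define a probability law $\rho_\mu$ on $[0,\infty)$ by

$$\int\varphi\,d\rho_\mu=\frac{\int_{(0,\infty)}x\,\varphi\{\theta(\mu,x)\}\,\mu(dx)}{\int x\,\mu(dx)} .$$

Let $\mathcal L_\gamma$ be the set of probability laws that are weak limits of finite mixtures of the $\rho_\mu$. There is one such set for each case.

**Theorem 1.** *In both cases, the following statements hold as $u\uparrow x_G$, conditionally on $Y>u$.*

*(i) For any forecast with finite $Z_u$, calibrated or not, $Z_u$ converges in distribution if and only if $R$ does. If $\rho$ is the limit law of $R$, then*

$$Z_u\xrightarrow{d}g(W)+W^\gamma\,\Theta,\qquad \Theta\sim\rho\ \text{ independent of }W. \tag{4}$$

*The law $K_\rho$ of this limit determines $\rho$.*

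*(ii) The laws $\rho$ produced by calibrated forecasts of an observation with cdf $G$ are exactly the elements of $\mathcal L_\gamma$. Each is produced by a forecast that is almost surely absolutely continuous with respect to $G$.*

No tail assumption is made on the predictive distributions, and the set of limits depends on $G$ only through $\gamma$.

In the centred case, any $\mu$ with two positive support points gives $\rho_\mu\ne\delta_0$. Thus, for every $G$, some calibrated forecast violates (2). In the raw case,

$$\mu=\sqrt\vartheta\,\delta_0+(1-\sqrt\vartheta)\,\delta_1\quad\text{gives}\quad\rho_\mu=\delta_\vartheta,\qquad 0\le\vartheta<1, \tag{5}$$

so $\mathcal L_\gamma$ contains every law on $[0,1]$.

Part (i) rests on a homogeneity argument familiar from conditional extremes (Heffernan and Resnick, 2007). The main content is part (ii). Its size-biased mixtures resemble those in the representation of exchangeable max-stable sequences by Mai (2020), although that result is not used here.

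### 2.3. When does the original limit persist?

Let $Y'$ be a draw from $F$, independent of $Y$ given $\Delta$. It plays the role of an ensemble member. Define

$$\chi(u)=\mathbb P(Y'>u\mid Y>u)=\mathbb E\{\overline F(u)\mid Y>u\}=\mathbb E\{\overline F(u)^2\}/\overline G(u). \tag{6}$$

Its limit, when it exists, is the tail dependence coefficient of $(Y,Y')$ (Coles et al., 1999).

**Theorem 2.** *Let $F$ be calibrated.*

*(i) In the centred case, (2) holds if and only if*

$$\mathbb P\{Y'>Y+\varepsilon b(u)\mid Y>u\}\to0\qquad\text{for every }\varepsilon>0. \tag{7}$$

*(ii) In the raw case, (2) holds with $c_F$ omitted if and only if $\chi(u)\to0$.*

For climatology, $\chi(u)=\overline G(u)$, and both conditions hold. This recovers the unconditional result of Taillardat et al. (2023) and extends its uncentred form from $\gamma<1$ to $\gamma<2$.

Their fixed-state result does not assume calibration. Appendix D shows that, for a non-random $F$ with finite mean, (2) holds exactly when $\pi_F(u)=o(b(u))$. This is automatic if $\gamma\ne0$ and $F$ is continuous with endpoint $x_G$. For $\gamma=0$ it has to be assumed: it fails when $G$ is Gaussian and $\overline F(x)=x^{-3/2}$ for $x\ge1$.

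### 2.4. The Gamma–exponential benchmark

In Model GE of Taillardat et al. (2023), $Y=\xi/\Delta$. Here $\xi$ is unit exponential, $\Delta$ is an independent Gamma variable with shape and rate $1/\gamma$, and $0<\gamma<1$. The ideal forecast is exponential with rate $\Delta$. It satisfies

$$\pi_F(Y)=\frac{e^{-\xi}}{\Delta},\qquad \mathrm{CRPS}(F,Y)=\frac{\xi+2e^{-\xi}-3/2}{\Delta},\qquad \chi(u)=\frac{\overline G(2u)}{\overline G(u)} .$$

Given $Y>u$, the density of $\xi$ at $z$ is proportional to $e^{-z}\mathbb P(\Delta<z/u)$. The function $x^{-1/\gamma}\mathbb P(\Delta<x)$ is bounded and has a positive limit at zero. By dominated convergence, $\xi$ therefore converges in law to a Gamma variable $\Gamma$ with shape $1+1/\gamma$ and unit rate. Table 1 follows.

**Table 1.** Limits for three calibrated forecasts in Model GE.

| Forecast | $\lim\chi(u)$ | $\Theta$, centred case | $\Theta$, raw case |
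|---|---|---|---|
| Climatological | $0$ | $0$ | $1$ |
| Ideal | $2^{-1/\gamma}$ | $2e^{-\Gamma}/(\gamma\Gamma)$ | $(\Gamma+2e^{-\Gamma}-3/2)/\Gamma$ |
| Perfect | $1$ | $0$ | $0$ |

The ideal score has an exponential tail in each fixed state. Once the states are pooled, as they are in practice, its limit is heavy-tailed and differs from the climatological one.

## 3. Ranking calibrated forecasts with CRPS distributions

### 3.1. Comparison with climatology

A calibrated forecast can score worse than climatology on an individual extreme event, since $\Theta$ can exceed one, as it does in Table 1. Propriety gives no control either, because we condition on the observation. An ordering nevertheless holds in distribution. Write $\chi_*=\liminf_{u\to\infty}\chi(u)$.

**Theorem 3.** *Consider the raw case.*

*(i) If $\gamma\le1$, every calibrated forecast satisfies, for all $x>0$,*

$$\limsup_{L\to\infty}\ \limsup_{t\to\infty}\ \frac1{\log L}\int_t^{Lt}\mathbb P\{Z_{U(s)}>x\mid Y>U(s)\}\,\frac{ds}{s}\ \le\ (1-\chi_*)\,x^{-1/\gamma}. \tag{8}$$

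*If the limit (4) exists, then*

$$\mathbb E\,\Theta^{1/\gamma}\le1-\chi_*,\qquad \mathbb P(W^\gamma\Theta>x)\le(1-\chi_*)\,x^{-1/\gamma}. \tag{9}$$

*For every value of $\chi_*\in[0,1]$, some calibrated forecast attains equality in (9) for all $x\ge1$.*

*(ii) If $1<\gamma<2$, some calibrated forecast has $\mathbb P(W^\gamma\Theta>x)>x^{-1/\gamma}$ for all large $x$.*

Climatology is thus the stochastically worst calibrated forecast in the limit exactly when $\gamma\le1$. Inequality (8) gives the same conclusion, averaged over return periods, without assuming that a limit exists.

For $\gamma\le1$ we also obtain $x^{1/\gamma}\mathbb P(W^\gamma\Theta>x)\to\mathbb E\,\Theta^{1/\gamma}<\infty$. Unless $\Theta=0$ almost surely, the limiting score has the climatological tail index, whatever the tails of the predictive distributions.

We now turn to the Cramér–von Mises statistic $\Omega_u^F$ of Taillardat et al. (2023). We locate the GP reference law at the threshold, as in (2). Divide $\Omega^F_u$ by the number of exceedances, let the size of an independent sample grow, and then let $u\to\infty$. If $Z_u$ has limiting cdf $K$, the result is

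$$\omega(K)=\int_1^\infty\{K(z)-\Pi(z)\}^2\,d\Pi(z),\qquad \Pi(z)=1-z^{-1/\gamma}.$$

This vanishes for climatology. By Theorem 2, it is positive if and only if $\chi(u)\not\to0$. For $\gamma\le1$, (9) gives the sharp bound

$$\omega(K)\ge\chi_*^2/3 .$$

This identifies the forecasts for which the assumed advantage over climatology survives in the limit.

### 3.2. Comparison of two informed forecasts

A proper mean score never favours the less informed of two nested forecasts (Holzmann and Eulert, 2014). The index $1-\Omega_u^G/\Omega_u^F$ is increasing in $\Omega^F_u$, so one would hope that $\omega$ increases with information. It does not.

Appendix F constructs, for any $G$ in the raw case, nested forecasts with

$$\rho_1=\delta_{0.25},\qquad \rho_2=0.1\,\delta_{0.81}+0.9\,\delta_{0.01}. \tag{10}$$

When $\Theta\le1$, direct integration gives $\omega(K_\rho)=(1-\mathbb E\,\Theta^{1/\gamma})^2/3$. At the benchmark value $\gamma=1/4$,

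$$\omega(K_{\rho_1})\approx0.331>0.305\approx\omega(K_{\rho_2}).$$

Take $\Delta_2$ as the state of the system. Then $F_2$ is the ideal forecast itself, and a less informed calibrated forecast beats it at all high thresholds. The conjecture is therefore false.

One might try another distance, another location for the reference law, or another summary altogether. The next result rules out all continuous choices.

**Theorem 4.** *Fix $G$ and either of the two cases. Let $I$ be a real function on the set $\{K_\rho:\rho\in\mathcal L_\gamma\}$ of limit laws, weakly continuous at the limit laws of the climatological and perfect forecasts. Suppose that*

$$I(K_1)\le I(K_2)$$

*whenever $K_1,K_2$ are the limit laws of nested calibrated forecasts, the second being the better informed. Then $I$ is constant. This remains true if the inequality is required only for forecasts that are absolutely continuous with respect to $G$.*

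Consider any weakly continuous index of the law of $Z_u$ given $Y>u$, with larger values preferred. If it distinguishes any two calibrated forecasts in the limit, then it ranks some nested pair in the wrong order at every sufficiently high threshold.

In the centred case the reason is simple: climatology and the perfect forecast have the same limit. In the raw case these two limits differ, and the proof builds a finite chain of forecasts. Each step either adds information or changes the forecast without changing its limit law. The chain starts almost at the perfect limit and ends almost at the climatological one.

Continuity cannot be dropped in the raw case. By (6) and Jensen's inequality, $\chi(u)$ increases with information. By Theorem 2, the non-constant index $\mathbf 1\{K\ne\Pi\}$ then does too.

## 4. Discussion

For heavy-tailed observations, the distribution of the CRPS over extreme events answers one question exactly. It differs asymptotically from the climatological distribution if and only if the observation and a draw from the forecast are not asymptotically independent. For $\gamma\le1$ the difference always favours the forecast, with a margin bounded below by $\chi_*$. The method of Taillardat et al. (2023) is therefore justified as a way to detect skill. By Theorem 4, no non-constant continuous summary of the limit also respects all comparisons by information.

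The coefficient $\chi(u)$ does respect these comparisons. Under calibration, $1-\chi(u)$ is the mean Brier score of the event $\{Y>u\}$ divided by its probability. Tail dependence has already been used to assess point and binary predictions of extremes by Ferro (2007), Legrand et al. (2021) and Bobbia and Stoev (2026). Theorems 2 and 3 connect it with the CRPS distribution.

Several questions remain. The centred score has been treated in all three domains of attraction, but the raw score only for heavy tails. The set $\mathcal L_\gamma$ is described through its generators, and we do not have a closed-form description by inequalities. It would also be useful to know which other scores satisfy an analogue of Theorem 4.

## Appendix A. Proof of Theorem 1(i)

The variable $V=1/\overline G(Y)$ is standard Pareto, and $Y=U(V)$ almost surely. For $t=1/\overline G(u)$, the events $\{Y>u\}$ and $\{V>t\}$ agree almost surely.

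For every $\varepsilon>0$ we have $U(t)\le u\le U((1+\varepsilon)t)$, so (3) gives $u-U(t)=o(a(t))$. Convergence of types gives $b(u)\sim a(t)$. It therefore suffices to consider thresholds $u=U(t)$. Write $Z^t=Z_{U(t)}$, and write $\mathbb P_t,\mathbb E_t$ for conditioning on $V>t$.

In the centred case, put $g_t(x)=\{U(tx)-U(t)\}/a(t)$ and $k_t(x)=a(tx)/a(t)$. In the raw case, put $g_t=0$ and $k_t(x)=U(tx)/U(t)$. Then $g_t\to g$ and $k_t(x)\to x^\gamma$ locally uniformly. By (1) and the definitions,

$$Z^t=g_t(V/t)+k_t(V/t)R,\qquad Z^t=g_t(w)+k_t(w)Z^{wt}\quad(w\ge1). \tag{A.1}$$

Suppose that $R$ converges in law to $\rho$ under $\mathbb P_t$. For bounded continuous $\varphi$ and $w\ge1$,

$$\mathbb E_t[\varphi(R);V/t>w]=w^{-1}\mathbb E_{wt}\varphi(R)\to w^{-1}\int\varphi\,d\rho .$$

Hence $(V/t,R)$ converges to the independent pair $(W,\Theta)$. The first identity in (A.1) gives (4).

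Conversely, suppose that $Z^t$ converges in law to $K$. The second identity gives

$$\mathbb E_t[\varphi(Z^t);V/t>w]\to w^{-1}\int\varphi\{g(w)+w^\gamma z\}\,K(dz).$$

The pairs $(V/t,Z^t)$ are tight, so they converge to a law determined by $K$. Solving the first identity for $R$ shows that $R$ converges, again to a law determined by $K$. ∎

## Appendix B. Every limit belongs to $\mathcal L_\gamma$

We first record two estimates for the raw case. For $u\ge0$, let

$$D_F(u)=\int_u^\infty\overline F(z)^2dz,\qquad N_F(u)=\int_{-\infty}^{-u}F(z)^2dz .$$

If $S,S'$ are independent copies of a nonnegative variable, then

$$\int_0^\infty\mathbb P(S>z)^2dz=\mathbb E\min(S,S')\le(\mathbb E\sqrt S)^2 .$$

Apply this conditionally on $\Delta$ to $(Y-u)_+$ and $(-Y-u)_+$. Karamata's theorem and the assumption on the lower tail give

$$\begin{aligned}\mathbb E\sqrt{D_F(u)}&\le\mathbb E[\sqrt Y;Y>u]\sim\tfrac2{2-\gamma}\sqrt u\,\overline G(u),\\ \mathbb E\sqrt{N_F(u)}&\le\mathbb E[\sqrt{|Y|};Y<-u]=o\{\sqrt u\,\overline G(u)\}.\end{aligned} \tag{B.1}$$

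In particular, the score is almost surely finite.

Return now to both cases. Let $Q$ be the law of $V$ given $\Delta$, so that $F$ is the image of $Q$ under $U$. For $L>1$ and large $t$, put

$$T=\min(V/t,L)\,\mathbf 1\{V>t\},$$

and let $\mu$ be the law of $T$ given $\Delta$. Note that $t\,\mathbb ET=1+\log L$. Define

$$\mathcal E=\begin{cases}2\pi_F(U(Lt))/a(V)&\text{in the centred case,}\\ \big\{N_F(0)+U(t)\,Q((1,t])+D_F(U(Lt))\big\}/U(V)&\text{in the raw case.}\end{cases}$$

If $Q$ is carried by $(t,Lt]$, then $\mathcal E=0$.

**Lemma 1.** *There are numbers $\varepsilon_L(t)$, independent of $Q$ and tending to zero as $t\to\infty$, such that for every $Q$ and every value $V\in(t,Lt]$,*

$$|R-\theta(\mu,T)|\le\varepsilon_L(t)+\mathcal E . \tag{B.2}$$

*Moreover, for a constant $C_\gamma$ independent of $L$,*

$$\limsup_{t\to\infty}\ \mathbb E[V\min(1,\mathcal E);\,t<V\le Lt]\le C_\gamma . \tag{B.3}$$

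**Proof.** *Centred case.* For $t<V\le Lt$,

$$\pi_F(U(V))=\int_{(T,L]}\{U(tz)-U(tT)\}\,\mu(dz)+\pi_F(U(Lt)).$$

By (3), $\{U(tz)-U(tw)\}/a(tw)\to h_\gamma(z/w)$ uniformly for $z,w\in[1,L]$. This proves (B.2). Since $\gamma<1$,

$$\sup_{t<v\le Lt}\frac v{a(v)}\sim\frac{Lt}{a(Lt)},\qquad \mathbb E\,\pi_F(U(Lt))=\mathbb E\{Y-U(Lt)\}_+\sim\frac{a(Lt)}{(1-\gamma)Lt}.$$

Thus (B.3) holds with $C_\gamma=2/(1-\gamma)$.

*Raw case.* Take $t$ with $U(t)>0$. Let $\widetilde F$ be the image of $\mu$ under the map that sends $0$ to $0$ and $z>1$ to $U(tz)$. Then:

- $\widetilde F=0$ on $(-\infty,0)$;
- $F$ and $\widetilde F$ are both at most $Q((1,t])$ on $[0,U(t))$;
- $\widetilde F=F$ on $[U(t),U(Lt))$;
- $\widetilde F=1$ on $[U(Lt),\infty)$.

Splitting the CRPS integral accordingly gives

$$|\mathrm{CRPS}(F,U(V))-\mathrm{CRPS}(\widetilde F,U(V))|\le U(V)\,\mathcal E .$$

Let $\eta=\sup_{1\le z\le L}|U(tz)/U(t)-z^\gamma|$, which tends to zero. The expectation form of the CRPS shows that $\mathrm{CRPS}(\widetilde F,U(V))/U(t)$ is within $3\eta$ of $\mathrm{CRPS}(\mu^\gamma,T^\gamma)$, and the latter is at most $L^\gamma$. Also, $U(V)/U(t)$ and $T^\gamma$ are at least one and differ by at most $\eta$. Hence (B.2) holds with $\varepsilon_L(t)=(3+L^\gamma)\eta$.

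Since $N_F(0)\le U(t)+N_F(U(t))$,

$$\min(1,\mathcal E)\le\sqrt{\mathcal E}\le\frac{\sqrt{2U(t)}+\sqrt{N_F(U(t))}+\sqrt{D_F(U(Lt))}}{\sqrt{U(V)}} .$$

The contribution of the first term to (B.3) tends to $\sqrt2\int_1^Lw^{-1-\gamma/2}dw\le2\sqrt2/\gamma$. Since $\gamma<2$, we have $\sup_{t<v\le Lt}v/\sqrt{U(v)}\sim Lt/\sqrt{U(Lt)}$. By (B.1), the second term then contributes zero in the limit, and the third at most $2/(2-\gamma)$. ∎

Let $\varphi:[0,\infty)\to[0,1]$ be Lipschitz. We have $tT=V$ on $\{t<V\le Lt\}$, and $\varphi\ge0$. Lemma 1 therefore gives

$$\limsup_{t\to\infty}\Big(\mathbb E[V\varphi(R);\,t<V\le Lt]-t\,\mathbb E[T\varphi\{\theta(\mu,T)\}]\Big)\le C_\varphi, \tag{B.4}$$

where $C_\varphi=C_\gamma\max(1,\mathrm{Lip}\,\varphi)$ does not depend on $L$. Terms with $T=0$ are read as zero.

Suppose that $R$ has limit law $\rho$. By the joint convergence in Appendix A, the first expectation in (B.4) tends to $\log L\int\varphi\,d\rho$. Let $m$ be the supremum of $\int\varphi\,d\rho_\nu$ over all laws $\nu\ne\delta_0$ with bounded support in $[0,\infty)$. Conditioning on $\Delta$ shows that

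$$t\,\mathbb E[T\varphi\{\theta(\mu,T)\}]\le m\,t\,\mathbb ET=m(1+\log L).$$

Divide (B.4) by $\log L$ and let $L\to\infty$. This gives $\int\varphi\,d\rho\le m$.

By affine rescaling, the same holds for every bounded Lipschitz $\varphi$. These functions generate the weak topology on probability measures, so the Hahn–Banach separation theorem yields $\rho\in\mathcal L_\gamma$. ∎

## Appendix C. Every element of $\mathcal L_\gamma$ is a limit

We prove a version for pairs, which is also needed for Theorem 4.

A *model* is a triple $(X,J_1,J_2)$ in which $X\ge0$ is bounded with $\mathbb EX>0$, the signal $J_2$ takes finitely many values, and $J_1$ is a function of $J_2$. Let $\mu_i$ be the law of $X$ given $J_i$, and put $\Theta_i=\theta(\mu_i,X)$ on $\{X>0\}$. Let $\rho_i$ be the law of $\Theta_i$ under the probability $X\,d\mathbb P/\mathbb EX$. Denote by $\mathcal P$ the weak closure of the set of all such pairs $(\rho_1,\rho_2)$.

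The set $\mathcal P$ is convex. Indeed, to mix finitely many pairs with weights $w_k$, select the $k$th model with probability proportional to $w_k/\mathbb EX_k$ and include $k$ in both signals. In particular, $(\rho,\rho)\in\mathcal P$ for every $\rho\in\mathcal L_\gamma$. The next lemma therefore completes the proof of Theorem 1.

**Lemma 2.** *For every $(\rho_1,\rho_2)\in\mathcal P$, there are an observation $Y$ with cdf $G$ and nested calibrated forecasts $F_1,F_2$ whose ratios $R_1,R_2$ have limit laws $\rho_1,\rho_2$. Both forecasts can be taken almost surely absolutely continuous with respect to $G$.*

**Proof.** Choose models $(X_n,J_{1,n},J_{2,n})$ on probability spaces $(\Omega_n,P_n)$, $n\ge1$, whose pairs $(\rho_{1,n},\rho_{2,n})$ converge to $(\rho_1,\rho_2)$.

Adding to $X_n$ an independent variable uniform on $[\varepsilon,2\varepsilon]$ changes its pair arbitrarily little when $\varepsilon$ is small. This is because $\Theta_i$ converges on $\{X_n>0\}$ as $\varepsilon\to0$, while the weight of $\{X_n=0\}$ vanishes. Rescaling $X_n$ does not change the pair. We may thus assume that $X_n$ has a density given $J_{2,n}$, that $\mathbb EX_n=1$, and that $|\log X_n|\le A_n$ for some $A_n\ge1$.

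Choose $0<s_0<s_1<\cdots$ such that, for each $n\ge1$:

- both $s_n-s_{n-1}$ and $s_{n+1}-s_n$ are at least $nA_n$;
- (B.2) holds with $L=e^{3A_n}$ and $\varepsilon_L(t)\le1/n$ for all $t\ge\exp(s_{n-1}-2A_n)$.

Let $\lambda_n$ be the tent function that equals one at $s_n$ and vanishes outside $(s_{n-1},s_{n+1})$. The sum $\sum_n\lambda_n$ is at most one, vanishes on $(-\infty,0]$, and equals one on $[s_1,\infty)$. Put $\widetilde\lambda_n=(\lambda_n-1/n)_+$. The Lipschitz constant of $\lambda_n$ is at most $1/(nA_n)$, so

$$\lambda_n(s)-2/n\le\widetilde\lambda_n(s-\log X_n)\le\lambda_n(s). \tag{C.1}$$

On triples $(n,r,\omega)$ with $n\ge1$, $r\in\mathbb R$ and $\omega\in\Omega_n$, consider the measure whose $n$th component is

$$\widetilde\lambda_n(r)e^{-r}\,dr\,P_n(d\omega).$$

In the variable $s=r+\log X_n(\omega)$, this component reads

$$\widetilde\lambda_n(s-\log X_n)\,X_n\,P_n(d\omega)\,e^{-s}ds . \tag{C.2}$$

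By (C.1), the $s$-marginal of the whole measure is $f(s)e^{-s}ds$, where $0\le f(s)\le\mathbf 1\{s>0\}$. Add a component labelled $n=0$, on which $s$ has the measure $\{1-f(s)\}e^{-s}ds$ on $(0,\infty)$. We obtain a probability space on which $s$ is unit exponential. Then $V=e^s$ is standard Pareto, and $Y=U(V)$ has cdf $G$.

Set $\Delta_i=(n,r,J_{i,n})$ if $n\ge1$, and $\Delta_i=0$ if $n=0$. Let $F_i$ be the law of $Y$ given $\Delta_i$. These forecasts are calibrated and nested. The conditional laws of $V$ have densities on $(1,\infty)$, so each $F_i$ is absolutely continuous with respect to $G$.

For $n\ge1$, the law of $V$ given $\Delta_i$ is that of $e^rX_n$ given $J_{i,n}$ under $P_n$. Apply (B.2) with $t=e^{r-2A_n}$ and $L=e^{3A_n}$. Here $\mathcal E=0$, so the scale invariance of $\theta$ gives

$$|R_i-\Theta_{i,n}(\omega)|\le1/n .$$

Now fix $s\in[s_k,s_{k+1}]$ with $k\ge1$. By (C.1) and (C.2), the conditional law of $(n,\omega)$ given $s$ is within $4/k$ in total variation of the probability with components $\lambda_n(s)X_n\,dP_n$, $n\in\{k,k+1\}$. For bounded Lipschitz $\varphi$, it follows that

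$$\mathbb E[\varphi(R_i)\mid\log V=s]=\sum_{n=k}^{k+1}\lambda_n(s)\int\varphi\,d\rho_{i,n}+O(1/k).$$

This tends to $\int\varphi\,d\rho_i$ as $s\to\infty$. Averaging over $s>\log t$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

In this appendix, convergence in probability is understood conditionally on $Y>u$.

**Centred case.** Since $b(Y)/b(u)$ converges in law to $W^\gamma$, we have $R\to0$ in probability if and only if $\pi_F(Y)/b(u)\to0$ in probability. The latter implies (7), because

$$\mathbb P\{Y'>Y+\varepsilon b(u)\mid\Delta,Y\}\le\min\{1,\pi_F(Y)/(\varepsilon b(u))\}.$$

Conversely, assume (7). On $\{Y>u\}$, for $\varepsilon,M>0$,

$$(Y'-Y)_+\le\varepsilon b(u)+Mb(u)\mathbf 1\{Y'>Y+\varepsilon b(u)\}+\{Y'-u-Mb(u)\}_+ .$$

The variable $Y'$ has cdf $G$. Its normalized excess over $u$ converges in law to $h_\gamma(W)$, and the means converge too. Therefore

$$\limsup_{u\uparrow x_G}\frac{\mathbb E[\pi_F(Y)\mid Y>u]}{b(u)}\le\varepsilon+\mathbb E\{h_\gamma(W)-M\}_+ .$$

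Letting $\varepsilon\to0$ and $M\to\infty$ gives $R\to0$.

Thus (7) is equivalent to $R\to0$ in probability. This holds for climatology, and $K_{\delta_0}=H_\gamma$. By Theorem 1(i), it is therefore equivalent to (2).

The equivalence between (2) and $R\to0$ does not need calibration. Let $F$ be non-random. Since $\pi_F$ is non-increasing, $\pi_F(u)=o(b(u))$ implies $R\to0$. Conversely, $\mathbb P_t(V\le2t)=1/2$, so $R\to0$ implies $\pi_F(U(2t))=o(a(t))$. By (3), this gives $\pi_F(u)=o(b(u))$, as claimed in Section 2.3.

**Raw case.** We show that $\chi(u)\to0$ is equivalent to

$$\{\mathrm{CRPS}(F,Y)-Y\}/u\to0\quad\text{in probability}, \tag{D.1}$$

that is, to $R\to1$. The conclusion then follows from Theorem 1(i) as above, because $b(u)\sim\gamma u$ and $K_{\delta_1}$ is the law of $W^\gamma$.

For $Y>0$ and $M>0$,

$$\mathrm{CRPS}(F,Y)-Y=N_F(0)+D_F(Y)-\int_0^Y\{1-F(z)^2\}\,dz, \tag{D.2}$$

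$$D_F(Y)\le Mu\,\overline F(Y)^2+D_F(Mu). \tag{D.3}$$

We have $N_F(0)\le\varepsilon u+N_F(\varepsilon u)$ for every $\varepsilon>0$. Markov's inequality and (B.1) show that $N_F(0)/u\to0$ in probability. They also give

$$\limsup_{u\to\infty}\mathbb P\{D_F(Mu)>\varepsilon u\mid Y>u\}\le\frac{2\,M^{1/2-1/\gamma}}{(2-\gamma)\sqrt\varepsilon}, \tag{D.4}$$

which tends to zero as $M\to\infty$.

Suppose that $\chi(u)\to0$. For $0<\varepsilon<1$,

$$\mathbb E[\overline F(\varepsilon u)\mid Y>u]\le\chi(\varepsilon u)\,\overline G(\varepsilon u)/\overline G(u)\to0 .$$

The integral in (D.2) is at most $\varepsilon u+2Y\overline F(\varepsilon u)$, and $Y/u$ is tight. Moreover, $\overline F(Y)\le\overline F(\varepsilon u)$ on $\{Y>u\}$. Together with (D.3) and (D.4), this proves (D.1).

Suppose instead that $\chi(u)\ge4c>0$ along a sequence of thresholds tending to infinity. By (6), $\mathbb P\{\overline F(u)\ge2c\mid Y>u\}\ge2c$ along this sequence. By (D.4), we can fix $M$ so that the $\Delta$-measurable event

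$$B_u=\{\overline F(u)\ge2c,\ \ N_F(0)+D_F(Mu)\le cu/2\}$$

eventually has conditional probability at least $c$.

Choose $\eta\in(0,1)$ with $M\eta^2\le c/2$. Given $\Delta$ and $Y>u$, the observation has the law $F$ conditioned on $(u,\infty)$. Hence the event $\{\overline F(Y)\le\eta\overline F(u)\}$ has conditional probability at least $\eta$, even if $F$ has atoms. On its intersection with $B_u$, the integral in (D.2) is at least $u\overline F(u)\ge2cu$. By (D.2) and (D.3),

$$Y-\mathrm{CRPS}(F,Y)\ge2cu-cu/2-cu/2=cu .$$

This happens with conditional probability at least $c\eta$, so (D.1) fails. ∎

## Appendix E. Proof of Theorem 3

Put $\alpha=1/\gamma$.

**Part (i).** Here $\alpha\ge1$. For measurable $B:[0,\infty)\to[0,1]$,

$$\Big(\int_0^\infty B(z)\,dz\Big)^\alpha=\int_0^\infty\alpha\Big(\int_0^zB\Big)^{\alpha-1}B(z)\,dz\le\int_0^\infty\alpha z^{\alpha-1}B(z)\,dz .$$

This is a special case of the inequality of Steffensen (1918). Apply it to the integrand of $\mathrm{CRPS}(\mu^\gamma,v^\gamma)$ and substitute $z=w^\gamma$. For $v>0$, we obtain

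$$v\,\theta(\mu,v)^\alpha\le\int_0^\infty\big(\mu([0,w])-\mathbf 1\{v\le w\}\big)^2dw .$$

Take $T$ and $\mu$ as in Appendix B, and let $T'$ be a conditionally independent copy of $T$. Then

$$t\,\mathbb E[T\theta(\mu,T)^\alpha]\le t\int_0^L\mathbb P(T>w,\ T'\le w)\,dw\le1+\int_1^L\{1-\chi(U(tw))\}\frac{dw}w . \tag{E.1}$$

Fix $x>0$ and let $\varphi(r)=\min\{1,(r/x)^\alpha\}$, which is Lipschitz. Since $\mathbb P(V>s)=1/s$, the integral in (8) equals

$$\mathbb E\int_t^{Lt}\mathbf 1\{s<V,\ xU(s)<R\,U(V)\}\,ds .$$

The event $\{V>Lt\}$ contributes at most one. On $\{t<V\le Lt\}$, we have $U(s)/U(V)=(1+o(1))(s/V)^\gamma$ uniformly, so the inner integral is at most $(1+o(1))V\varphi(R)$. By (B.4) and (E.1), the upper limit as $t\to\infty$ of the integral in (8) is thus at most

$$1+C_\varphi+x^{-\alpha}\{1+(1-\chi_*)\log L\}.$$

This proves (8).

If (4) holds, its limit has no atom in $(0,\infty)$. The probability in (8) then converges to

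$$\mathbb P(W^\gamma\Theta>x)=\mathbb E\min\{1,(\Theta/x)^\alpha\}. \tag{E.2}$$

This gives the second inequality in (9). Multiplying it by $x^\alpha$ and letting $x\to\infty$ gives the first.

For equality, let an independent coin decide whether the forecaster issues $\delta_Y$, with probability $p$, or $G$. This forecast is calibrated, with $\chi(u)\to p$ and $\rho=p\delta_0+(1-p)\delta_1$.

**Part (ii).** Now $1/2<\alpha<1$. Let $\mu=(1-p)\delta_\varepsilon+p\delta_1$. As $\varepsilon\to0$, the scores of $\mu^\gamma$ at its two support points tend to $p^2$ and $(1-p)^2$. Hence

$$\int r^\alpha\rho_\mu(dr)\to(1-p)p^{2\alpha-1}+(1-p)^{2\alpha}.$$

This limit exceeds one for small $p$, because $2\alpha-1<1$. Fix such a $p$ and a sufficiently small $\varepsilon$. By Theorem 1, $\rho_\mu$ is produced by a calibrated forecast. It has bounded support, so (E.2) equals $x^{-\alpha}\mathbb E\,\Theta^\alpha>x^{-\alpha}$ for all large $x$. ∎

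## Appendix F. Proof of Theorem 4 and of example (10)

For (10), take $J_1$ constant and let $J_2$ be a fair coin. Given $J_2$, let $X$ be Bernoulli with parameter $0.1$ or $0.9$. By (5) and size-biasing, the pair of this model is (10). Lemma 2 realizes it.

We now prove Theorem 4. Write $i(\rho)=I(K_\rho)$. The map $\rho\mapsto K_\rho$ is weakly continuous. By Lemma 2,

$$i(\rho_1)\le i(\rho_2)\qquad\text{for all }(\rho_1,\rho_2)\in\mathcal P. \tag{F.1}$$

**Step 1: the two extreme forecasts.** In any model, replace $J_2$ by $(J_1,\lfloor NX\rfloor)$ and let $N\to\infty$. Then $\Theta_2\to0$ on $\{X>0\}$. Since $\mathcal P$ is closed and convex, $(\rho,\delta_0)\in\mathcal P$ for every $\rho\in\mathcal L_\gamma$. Moreover, climatology is less informed than every calibrated forecast. Hence

$$i(\rho_{\rm clim})\le i(\rho)\le i(\delta_0).$$

In the centred case $\rho_{\rm clim}=\delta_0$, and the proof is complete. In the raw case $\rho_{\rm clim}=\delta_1$, and it remains to show that $i(\delta_0)\le i(\delta_1)$.

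**Step 2: information that raises the ratio on average.** Put $\alpha=1/\gamma$. Fix $0<\varepsilon<1/3$ and $0<q\le1/6$ with $3q^2<\varepsilon$. For $\vartheta\in[\varepsilon,1-\varepsilon]$, set

$$p=\frac{1-\vartheta}2,\qquad d=\frac{p^2}{(1-p)^2-q^2}.$$

Then $\varepsilon/2\le p\le1/2$. Since $(1-p)^2-p^2=\vartheta>q^2$, we also have $p^2\le d<1$. For $0\le y\le2q$, define

$$\nu_y=y\,\delta_0+(1-p-y)\,\delta_d+p\,\delta_1 .$$

Its cdf equals $y$ on $[0,d)$ and $1-p$ on $[d,1)$. By the choice of $p$ and $d$,

$$\begin{aligned}\mathrm{CRPS}(\nu_y,d)/d&=y^2+(1-d)p^2/d=\vartheta+(y^2-q^2),\\ \mathrm{CRPS}(\nu_y,1)&=dy^2+(1-d)(1-p)^2=\vartheta+d(y^2-q^2).\end{aligned}$$

Consider the model in which $J_1$ is constant, $J_2$ is a fair coin, and $X^\gamma$ has law $\nu_0$ or $\nu_{2q}$ given $J_2$. The unconditional law of $X^\gamma$ is $\nu_q$, so $\rho_1=\delta_\vartheta$.

Let $m=\mathbb EX=d^\alpha(1-p-q)+p\le1$. Then $\rho_2$ is the law $\kappa_\vartheta$ of $\vartheta+\zeta$, where $\zeta$ has the following distribution.

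| Value of $\zeta$ | $-q^2$ | $3q^2$ | $-dq^2$ | $3dq^2$ |
|---|---|---|---|---|
| $2m\times$ probability | $d^\alpha(1-p)$ | $d^\alpha(1-p-2q)$ | $p$ | $p$ |

With $c=(\varepsilon/2)^3$, we obtain

$$|\zeta|\le3q^2,\qquad \mathbb E\zeta=\frac{q^2}m\{d^\alpha(1-p-3q)+pd\}\ge p^3q^2\ge cq^2 . \tag{F.2}$$

**Step 3: iteration.** Let $(\vartheta_k)$ be the Markov chain started at $\vartheta_0=2\varepsilon$ that moves according to $\kappa_\vartheta$ from each $\vartheta\in[\varepsilon,1-\varepsilon]$, and stays still elsewhere. It remains in $(0,1)$, and its law $\sigma_k$ at time $k$ has finite support.

Each pair $(\sigma_k,\sigma_{k+1})$ is a finite mixture of pairs $(\delta_\vartheta,\kappa_\vartheta)$ and $(\delta_\vartheta,\delta_\vartheta)$. These belong to $\mathcal P$, by Step 2 and by (5) respectively. Convexity of $\mathcal P$ and (F.1) give

$$i(\delta_{2\varepsilon})\le i(\sigma_k)\qquad\text{for all }k. \tag{F.3}$$

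Put $\lambda=c/(18q^2)$. Then $|\lambda\zeta|\le1$. Using $e^z\le1+z+z^2$ for $|z|\le1$, together with (F.2), we get

$$\mathbb Ee^{-\lambda\zeta}\le1-\lambda cq^2+9\lambda^2q^4=1-c^2/36 .$$

Thus $e^{-\lambda\vartheta_k}$ is a supermartingale. Moreover, $\mathbb E[e^{-\lambda\vartheta_k};\,\varepsilon\le\vartheta_k\le1-\varepsilon]$ is multiplied by at most $1-c^2/36$ at each step. Markov's inequality gives

$$\mathbb P(\vartheta_k<\varepsilon)\le e^{-\lambda\varepsilon},\qquad \mathbb P(\varepsilon\le\vartheta_k\le1-\varepsilon)\le e^\lambda(1-c^2/36)^k .$$

Choose $q$ so small that the first bound is at most $\varepsilon/2$. Then choose $k$ so large that the second is at most $\varepsilon/2$. The resulting law $\sigma^{(\varepsilon)}=\sigma_k$ gives mass at least $1-\varepsilon$ to $(1-\varepsilon,1)$.

As $\varepsilon\to0$, we have $\delta_{2\varepsilon}\to\delta_0$ and $\sigma^{(\varepsilon)}\to\delta_1$ weakly. Continuity of $i$ at these two laws turns (F.3) into $i(\delta_0)\le i(\delta_1)$. By Step 1, $i$ is constant. ∎
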